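# Domain Generalization via Mean and Distribution Matching: Exact Learning Curves and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a feature is invariant on $N$ training domains, how invariant is it on domains that were never observed? We determine the answer, up to constant factors, for two ways of imposing invariance: matching feature means, as Domain-Invariant Component Analysis does, and matching whole feature distributions. The domains are random densities of regularity $\alpha$ on a $d$-dimensional latent space, and the encoders are arbitrary functions with $\beta$ derivatives. The learning curves have a sharp transition at $\beta_*=\max\{d,\ \alpha+(d+1)/2\}$. Below it, distribution matching gives the same worst-case protection as mean matching, and the most accurate invariant classifiers use spurious information for every finite $N$. Above it, distribution matching on two domains gives invariance on all domains.

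## 1. Introduction

Suppose that a cell classifier is trained on blood samples from ten patients and must then work for a new patient. A common strategy is to represent the cells by features that look the same for all ten. This is only useful if the features also look the same for the eleventh. An expressive encoder might instead combine patient-specific effects so that they cancel on the training patients alone.

Muandet, Balduzzi and Schölkopf (2013) developed this strategy for domain generalization and asked how a learned invariant subspace generalizes to unseen domains. They measured the dissimilarity of domains by the *distributional variance* and minimized it with Domain-Invariant Component Analysis (DICA). After its projection, DICA uses a linear kernel, so it equalizes only the means of the features. Later methods equalize entire distributions (Ganin et al., 2016; Li et al., 2018). Each domain then supplies infinitely many constraints, and one might expect far fewer domains to be needed.

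### 1.1 Overview

We compute the learning curves of both approaches in the number of domains. Performance is measured in two ways: by the distributional variance over the whole population of domains, and by the sensitivity to a worst-case unseen domain. With $r=\alpha+d/2$, Theorem 2 shows that there are three phases.

- For $\beta<r$, distribution matching improves on mean matching by a power of $N$ on average, but not in the worst case.
- For $r<\beta<\beta_*$, it improves neither rate.
- For $\beta>\beta_*$, it is exact with two domains, while mean matching still converges polynomially.

The main tool below the threshold is a halftoning theorem. Every *randomized* representation with invariant output probabilities can be approximated by a smooth deterministic feature whose distribution is *exactly* invariant (Theorem 3). The construction works at the optimal resolution $N^{-1/d}$ and for every smoothness below $\beta_*$. Theorem 4 gives the consequences for classification.

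### 1.2 Related work

Blanchard et al. (2011), Muandet et al. (2013) and Dwork et al. (2025) bound prediction error when domains are sampled at random. The number of domains needed to isolate invariant features is best understood in linear Gaussian models. There it is linear in the spurious dimension for invariant risk minimization (Rosenfeld et al., 2021), logarithmic for iterative feature matching (Chen et al., 2022), and constant for covariance-based subspace recovery (Wang et al., 2022). Montagna and Locatello (2026) use two auxiliary environments for the different task of finding a nonlinear causal graph.

The closest nonlinear results concern the identification of content variables. Ahuja et al. (2024) treat polynomial mixing, and obtain approximate identification for more general maps from varying supports. Kong et al. (2022), Shrestha and Fu (2025) and Timilsina et al. (2026) assume that every non-null event not determined by content has different probabilities in some two domains. For finitely many domains with densities, Lyapunov's convexity theorem excludes this, so some restriction on the encoder is needed. We find the critical amount of smoothness.

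Randomization can be removed by *measurable* maps (Dvoretzky et al., 1951; see also Wang and Zhang, 2022). Lazarev and Lieb (2013) satisfy finitely many integral constraints with a smooth phase. Our problem has a continuum of constraints, one for each level set.

Three further ideas are borrowed. Lemma 6 adapts the analysis of random linear information by Hinrichs et al. (2021). Case II of Lemma 7 builds on Whitney's (1935) example, in the additive form of Grinberg (1985). Appendix D weighs small-ball probabilities against covering numbers, as do Sauer et al. (1991) and Chen et al. (2022).

## 2. Invariance on Unseen Domains

The latent variable is $z=(c,s)\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$. It consists of *content* coordinates $c$ and at least one *style* coordinate $s$. We observe $X=G(z)$, where $G$ is an unknown smooth embedding into Euclidean space.

An encoder $f$ of $X$ is identified with $\phi=f\circ G$. Every $C^\beta$ function on the torus arises in this way, with comparable norms. Let $\mathcal F_\beta$ be the unit ball of the Hölder space $C^\beta(\mathbb T^d)$, where $\beta>0$. Define
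$$\Pi\phi=\phi-\int\phi(c,s)\,ds .$$
Thus $\Pi\phi=0$ means that $\phi$ depends on content alone.

Fix $\alpha>0$ and put $r=\alpha+d/2$. Let $W$ be a centered stationary Gaussian field with
$$\mathbb E\langle W,f\rangle^2=\sum_{k\in\mathbb Z^d:\ k_s\ne0}a_k^2|\hat f(k)|^2,\qquad a_k\asymp|k|^{-r}.$$
This is a Matérn-type field of regularity $\alpha$, and $\Pi W=W$.

**Assumption.** The densities $p_1,p_2,\dots$ of the domains are drawn independently from a distribution $\mathscr P$. For some continuous positive probability density $q$, the distribution $\mathscr P$ has a square-integrable density with respect to the law $\gamma$ of $q+W$.

All domains therefore share the law of $c$, while the law of $s$ given $c$ varies. The basic example is $q+W$ conditioned to be positive. The amplitude of $W$ can be arbitrarily small. Constants in $\lesssim$ and $\asymp$ may depend on $\beta$ and on the model, but never on $N$.

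### 2.1 Objective

An encoder is **mean-invariant** if $\mathbb E_{p_i}\phi$ is the same for $i=1,\dots,N$. It is **law-invariant** if its whole distribution is the same. We ask how far from invariant such encoders can be on other domains.

As in Rosenfeld et al. (2021) and Chen et al. (2022), the training distributions are treated as known. This isolates the effect of having finitely many domains.

### 2.2 Distributional Variance

Let $\mu_p(\phi)$ be the mean embedding of the law of $\phi$ under $p$, for the Gaussian kernel $e^{-(t-t')^2/2}$.

**Definition.** The training and population distributional variances are
$$\mathbb V_N(\phi)=\frac1N\sum_{i=1}^N\Big\|\mu_{p_i}(\phi)-\frac1N\sum_{j=1}^N\mu_{p_j}(\phi)\Big\|^2,\qquad 
\mathbb V_{\mathscr P}(\phi)=\mathbb E_{p\sim\mathscr P}\big\|\mu_p(\phi)-\mathbb E\mu_p(\phi)\big\|^2 .$$
The worst-case sensitivity is $\mathbb S(\phi)=\|\Pi\phi\|_2^2$.

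Law-invariance is equivalent to $\mathbb V_N(\phi)=0$. The quantity $\mathbb S(\phi)$ is the supremum of $(\mathbb E_p\phi-\mathbb E_{p'}\phi)^2/\|p-p'\|_2^2$ over square-integrable densities $p\ne p'$ with the same content marginal.

**Theorem 1.** *For $N\ge2$, with probability at least $1-e^{-N}$, every $\phi\in\mathcal F_\beta$ satisfies*
$$\mathbb V_{\mathscr P}(\phi)\lesssim \mathbb V_N(\phi)+N^{-2(\beta+r)/d}.$$

The exponent equals $1+2(\alpha+\beta)/d$, so the remainder always decays faster than $1/N$.

### 2.3 Exact Learning Curves

Our main result is the following.

**Theorem 2.** *Let*
$$\beta_*=\max\Big\{d,\ \alpha+\frac{d+1}2\Big\}.$$
*For $N\ge2$, with probability at least $1-e^{-N}$, the suprema over the invariant encoders in $\mathcal F_\beta$ are as follows, up to constant factors.*

| Constraint | $\sup\mathbb V_{\mathscr P}$ | $\sup\mathbb S$ |
|---|---|---|
| mean-invariant, any $\beta$ | $N^{-2(\beta+\min\{\beta,r\})/d}$ | $N^{-2\beta/d}$ |
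| law-invariant, $\beta<\beta_*$ | $N^{-2(\beta+r)/d}$ | $N^{-2\beta/d}$ |
| law-invariant, $\beta>\beta_*$ | $0$ | $0$ |

*When $\beta=r$, the upper bound in the first entry has an extra factor $\log N$. The last row holds almost surely: every $C^\beta$ encoder with the same law under $p_1$ and $p_2$ depends on content alone.*

The same table holds for encoders with any fixed number of outputs. The upper-bound proofs apply with a vector frequency $\omega$, and the examples can be padded with zeros.

The two terms in $\beta_*$ correspond to two ways of hiding style. An encoder can move its level sets until each encloses the same mass in all domains. The enclosed mass varies with regularity just below $\alpha+(d+1)/2$, which limits the smoothness of this correction. Alternatively, it can reassign values on a set of critical points of positive volume. This is possible for $\beta<d$, and Sard's theorem forbids it for $\beta>d$.

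### 2.4 Relations to Randomized Representations

A *randomized representation* is a Markov kernel that assigns to $z$ an output $O\in\{0,\dots,J\}$. It is invariant if $O$ has the same law on all $N$ domains. This amounts to finitely many mean constraints.

Call it **realizable in $C^\beta$** if there are law-invariant $\phi_n\in C^\beta$ such that $(z,\phi_n(z))$ converges in law to $(z,O)$ for uniform $z$. No bound on the norms of the $\phi_n$ is imposed.

**Theorem 3.** *Almost surely, the following holds for every $N\ge2$. If $\beta<\beta_*$, every invariant randomized representation is realizable in $C^\beta$. If $\beta>\beta_*$, every realizable one depends on content alone.*

### 2.5 Consequences for Classification

Let $Y\in\{0,1\}$ be a balanced label. Draw the class-conditional densities $p_{i,y}$ independently from distributions $\mathscr P_y$ that satisfy the Assumption with base densities $q_y$. Suppose that the content marginals $\bar q_0$ and $\bar q_1$ differ, and let $R^*$ be the Bayes error for predicting $Y$ from $c$.

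Call $\phi\in C^\beta$ *feasible* if it is law-invariant within each class. The classifier $\mathbf 1\{\phi>1/2\}$ then has the same error $R(\phi)$ on all training domains. Let $\overline R(\phi)$ be its largest error over all distributions with the given law of $(c,Y)$. The best possible worst-case error is $R^*$.

**Theorem 4.** *Almost surely, the following holds for every $N\ge2$, with infima taken over feasible encoders.*

1. *If $\beta>\beta_*$, then $\inf R=R^*$, and $\overline R(\phi)=R(\phi)$ for every feasible $\phi$.*
2. *If $\beta<\beta_*$, then $\inf R$ equals the least training error of a randomized classifier with invariant class-conditional means. This value is strictly below $R^*$, and every feasible $\phi$ satisfies $\overline R(\phi)\ge 2R^*-R(\phi)$.*

Thus minimizing the training error under exact invariance approaches the optimal robust error above the threshold. Below the threshold, it stays bounded away from that error.

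## 3. Examples

**The circle.** Let $d=1$ and $N=2$, and let $F$ be a primitive of $p_1-p_2$. Then $\int u(F)(p_1-p_2)=\int u(F)F'=0$ for every continuous $u$. So $F$ is a law-invariant function of style. It belongs to $C^\beta$ for all $\beta<\alpha+1=\beta_*$. By Theorem 2, no nonconstant law-invariant function has smoothness above $\alpha+1$.

**Ten latent variables.** Let $d=10$ and $\alpha=1$, so that $r=6$ and $\beta_*=10$. The largest population distributional variances are:

| $\beta$ | Mean matching | Distribution matching |
|---|---|---|
| $1$ | $N^{-0.4}$ | $N^{-1.4}$ |
| $8$ | $N^{-2.8}$ | $N^{-2.8}$ |
| $11$ | $N^{-3.4}$ | $0$ |

## 4. Conclusion and Discussion

The value of distribution matching depends on how smooth the encoder is relative to the domain shift. Below $\beta_*$, its infinitely many constraints give the same worst-case rate as the mean constraints of DICA. Above $\beta_*$, they remove style completely.

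The model assumes a compact latent space and shifts with energy at all frequencies that involve style. The endpoint $\beta=\beta_*$ remains open. So does the number of samples needed per domain above the threshold. Compactness of $\mathcal F_\beta$ shows that $\mathbb S\to0$ uniformly as $\mathbb V_2\to0$, but we have not proved a rate.

## References

- K. Ahuja, A. Mansouri, Y. Wang. Multi-domain causal representation learning via weak distributional invariances. AISTATS, 2024.
- G. Blanchard, G. Lee, C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NIPS, 2011.
- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. NeurIPS, 2022.
- Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. SIAM J. Matrix Anal. Appl., 2005.
- Z. Ciesielski. On the isomorphisms of the spaces $H_\alpha$ and $m$. Bull. Acad. Polon. Sci., 1960.
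- A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific J. Math., 1951.
- C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? NeurIPS, 2025.
- Y. Ganin et al. Domain-adversarial training of neural networks. JMLR, 2016.
- E. Grinberg. On the smoothness hypothesis in Sard's theorem. Amer. Math. Monthly, 1985.
- A. Hinrichs, D. Krieg, E. Novak, J. Prochno, M. Ullrich. Random sections of ellipsoids and the power of random information. Trans. AMS, 2021.
- L. Kong et al. Partial identifiability for domain adaptation. ICML, 2022; arXiv:2306.06510.
- O. Lazarev, E. Lieb. A smooth, complex generalization of the Hobby–Rice theorem. Indiana Univ. Math. J., 2013.
- H. Li, S. Pan, S. Wang, A. Kot. Domain generalization with adversarial feature learning. CVPR, 2018.
- F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
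- K. Muandet, D. Balduzzi, B. Schölkopf. Domain generalization via invariant feature representation. ICML, 2013.
- A. Pełczyński. On the isomorphism of the spaces $m$ and $M$. Bull. Acad. Polon. Sci., 1958.
- E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. J. Stat. Phys., 1991.
- S. Shrestha, X. Fu. Content-style learning from unaligned domains. ICLR, 2025.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
- S. Timilsina, H.-S. Nguyen, S. Shrestha, X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.
- H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. ICML, 2022.
- R. Wang, Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.
- H. Whitney. A function not constant on a connected set of critical points. Duke Math. J., 1935.

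## Appendix A. Preliminaries

**Change of measure.** Write $\|\cdot\|_{-r}$ for the norm of $H^{-r}(\mathbb T^d)$, and let $D=\|d\mathscr P/d\gamma\|_{L^2(\gamma)}$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathscr P^N(\mathcal E)\le D^N\gamma^N(\mathcal E)^{1/2}.\tag{1}$$
Moreover,
$$\operatorname{Var}_{p\sim\mathscr P}(\mathbb E_pf)\asymp\|\Pi f\|_{-r}^2.\tag{2}$$
Indeed, under $\gamma$ the variable $\langle p,f\rangle$ is Gaussian with standard deviation $\sigma\asymp\|\Pi f\|_{-r}$. Cauchy–Schwarz and the Gaussian fourth moment give the upper bound. By (1), every interval of length $\sigma/(4D^2)$ has $\mathscr P$-probability at most $1/2$, which gives the lower bound.

**Smoothing.** Let $T_\lambda$ be a standard smooth Fourier cutoff, equal to $1$ on $|k|\le\lambda$ and to $0$ on $|k|\ge2\lambda$. It is uniformly bounded on $L^1$ and on $C^\beta$. We use the Bernstein and Jackson inequalities
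$$\|\nabla^mT_\lambda f\|_{L^p}\lesssim\lambda^m\|f\|_{L^p},\qquad \|f-T_\lambda f\|_\infty\lesssim\lambda^{-\beta}\|f\|_{C^\beta}.$$
Splitting the Fourier series at $\lambda\ge1$ gives
$$\|\Pi f\|_2\lesssim\lambda^r\|\Pi f\|_{-r}+\lambda^{-\beta}\|f\|_{C^\beta}.\tag{3}$$

**Lemma 5.** *Let $F_1,\dots,F_N$ be i.i.d. centered continuous Gaussian fields. Let $\|\cdot\|$ be a lower semicontinuous seminorm with $M=\mathbb E\|F_1\|<\infty$, bounded by $\sigma$ on the Cameron–Martin unit ball. With probability at least $1-2\cdot9^Ne^{-t^2/2}$, all unit vectors $\xi\in\mathbb R^N$ satisfy*
$$\tfrac23M-\tfrac43\sigma t\le\Big\|\sum_i\xi_iF_i\Big\|\le\tfrac43(M+\sigma t).$$

*Proof.* Gaussian concentration puts the seminorm within $\sigma t$ of $M$ on a $1/4$-net of the sphere with at most $9^N$ points. Approximating by the net gives first the upper bound and then the lower bound. ∎

## Appendix B. Proof of Theorem 1 and of the First Row of Theorem 2

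Put $K=N^{1/d}$. Let $v_N(f)$ be the empirical variance of $\mathbb E_{p_1}f,\dots,\mathbb E_{p_N}f$.

**Lemma 6.** *With probability at least $1-e^{-2N}$, every $f\in C^\beta$ satisfies*
$$\|\Pi f\|_{-r}^2\lesssim v_N(f)+K^{-2r-2\beta}\|f\|_{C^\beta}^2 .$$

*Proof.* Let $n=\lfloor N/2\rfloor$ and $Af=(\langle p_{2i}-p_{2i-1},f\rangle/\sqrt2)_{i\le n}$. Then $Af=A\Pi f$ and $|Af|^2\le Nv_N(f)$. Under $\gamma^N$, the rows of $A$ are independent copies of $W$.

Choose $\lambda\asymp K$ so that at most $n/2$ nonzero frequencies satisfy $|k|\le\lambda$. Split $\Pi f=f_{\rm lo}+f_{\rm hi}$ at $\lambda$.

On the low frequencies, in coordinates weighted by $a_k$, the operator $A$ is a standard Gaussian matrix with $n$ rows and at most $n/2$ columns. Its least singular value is below $x\sqrt n$ with probability at most $(Cx)^{n/2}$ (Chen and Dongarra, 2005).

On the high frequencies, apply Lemma 5 to the adjoint of $A$ with the $L^2$ norm. Here $M\lesssim\lambda^{d/2-r}$ and $\sigma\lesssim\lambda^{-r}$. Taking $t=C'\sqrt N$ bounds the operator norm by $O(\sqrt N\lambda^{-r})$.

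For $x$ small and $C'$ large, (1) shows that both estimates hold with the stated probability. Then
$$\|f_{\rm lo}\|_{-r}\lesssim N^{-1/2}(|Af|+|Af_{\rm hi}|)\lesssim v_N(f)^{1/2}+\lambda^{-r}\|f_{\rm hi}\|_2 .$$
Finally, $\|f_{\rm hi}\|_{-r}\le\lambda^{-r}\|f_{\rm hi}\|_2$ and $\|f_{\rm hi}\|_2\lesssim\lambda^{-\beta}\|f\|_{C^\beta}$. ∎

**Proof of Theorem 1.** For a standard normal $\omega$,
$$\mathbb V_{\mathscr P}(\phi)=\mathbb E_\omega\operatorname{Var}_p(\mathbb E_pe^{i\omega\phi}),\qquad \mathbb V_N(\phi)=\mathbb E_\omega v_N(e^{i\omega\phi}).\tag{4}$$
The norm $\|e^{i\omega\phi}\|_{C^\beta}$ grows polynomially in $\omega$, uniformly on $\mathcal F_\beta$. Apply (2) and Lemma 6 to the real and imaginary parts, and integrate. ∎

**Upper bounds for mean matching.** Let $\phi\in\mathcal F_\beta$ be mean-invariant and put $f=\Pi\phi$. Lemma 6 and (3) give
$$\|f\|_{-r}\lesssim K^{-r-\beta},\qquad\|f\|_2\lesssim K^{-\beta}.$$
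The second inequality is the bound on $\mathbb S$.

To bound $\mathbb V_{\mathscr P}$, put $g=e^{i\omega(\phi-f)}$. Then $\Pi g=0$ and
$$e^{i\omega\phi}=g+i\omega(T_Kg)f+i\omega(g-T_Kg)f+O(\omega^2f^2).$$
The following estimates hold up to polynomial factors in $\omega$. Since $r>d/2$, the space $L^1$ embeds in $H^{-r}$, so the last two terms have $H^{-r}$ norm $O(K^{-2\beta})$. Since $H^r$ is an algebra, duality gives
$$\|(T_Kg)f\|_{-r}\lesssim\|T_Kg\|_{H^r}\|f\|_{-r}\lesssim K^{(r-\beta)_+}K^{-r-\beta}.$$
The bound on $\|T_Kg\|_{H^r}$ comes from summing dyadic blocks, and has an extra factor $\sqrt{\log 2K}$ when $\beta=r$. Now use (2) and (4).

**A tool for lower bounds.** Suppose that $L$ is large and that
$$\phi\in\mathcal F_\beta,\qquad\|\phi\|_\infty\lesssim L^{-\beta},\qquad\|\Pi\phi\|_2\gtrsim L^{-\beta}.\tag{5}$$
Applying (3) with $\lambda$ a large multiple of $L$ gives $\|\Pi\phi\|_{-r}\gtrsim L^{-\beta-r}$.

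Fix an integer $m$ with $m\beta>2\beta+r$. The Gaussian RKHS contains every polynomial times $e^{-t^2/2}$. For $j=1,2$ it therefore contains a function $u(t)=t^j+O(|t|^m)$. Since $\operatorname{Var}_p(\mathbb E_pu(\phi))\le\|u\|^2\,\mathbb V_{\mathscr P}(\phi)$, relation (2) yields
$$\mathbb V_{\mathscr P}(\phi)^{1/2}\gtrsim\|\Pi(\phi^j)\|_{-r}-O(L^{-m\beta}),\qquad j=1,2.\tag{6}$$
In particular, (5) implies $\mathbb S(\phi)\gtrsim L^{-2\beta}$ and $\mathbb V_{\mathscr P}(\phi)\gtrsim L^{-2\beta-2r}$.

**Lower bounds for mean matching.** Take a large even $L\asymp K$ with $L^d\ge4N$, and divide the torus into cells of side $1/L$. Fix a nonzero smooth bump whose integrals in the direction $s_1$ vanish. Place a rescaled copy $\zeta_j$ in each cell of the half $0\le s_1\le1/2$.

The vectors $\xi\in[-1,1]^{L^d/2}$ for which $\sum_j\xi_j\zeta_j$ is mean-invariant form a nonempty polytope. A vertex has at least $L^d/2-N\ge L^d/4$ coordinates equal to $\pm1$. For this vertex, $\phi=C^{-1}L^{-\beta}\sum_j\xi_j\zeta_j$ satisfies $\Pi\phi=\phi$ and (5).

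Test $\phi^2$ against a fixed smooth mean-zero function of $s_1$ that equals $1$ on $[0,1/2]$. This gives $\|\Pi(\phi^2)\|_{-r}\gtrsim L^{-2\beta}$. Hence (6) also gives $\mathbb V_{\mathscr P}(\phi)\gtrsim L^{-4\beta}$, which completes the first row. ∎

## Appendix C. Proof of the Second Row of Theorem 2

The upper bounds follow from Appendix B. For the lower bounds, we place an adjustable profile in every cell of a grid. We then adjust all profiles together so that every level set is balanced across the domains.

Fix $\beta<\beta_*$ and $0<\varepsilon\le1/20$. Constants may depend on $\varepsilon$. Choose a non-integer $b>\max\{\beta,1\}$ as follows.

- **Case I:** if $\beta<r+1/2$, take $b<r+1/2$.
- **Case II:** otherwise $1<\beta<d$, and we take $b<d$.

Let $I=[-\varepsilon,\varepsilon]$. Put $\mathfrak X=C^b(I)$ in Case I and $\mathfrak X=\operatorname{Lip}(I)$ in Case II, with a norm that dominates the supremum and the Lipschitz constant. Call
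$$u(t)=\tau+t+w(t)$$
*admissible* if $\tau\in[5\varepsilon,1-5\varepsilon]$ and $\|w\|_{\mathfrak X}\le\varepsilon$. Extending $w$ by constants makes $u$ a bijection of $\mathbb R$ with slopes in $[1-\varepsilon,1+\varepsilon]$. Fix a smooth nonincreasing function $B$ that equals $1$ on $(-\infty,-\varepsilon/2]$ and $0$ on $[\varepsilon/2,\infty)$.

Let $Q=[-\frac12,\frac12]^d$, and write $\bar f=\int_Qf$. In Case I, choose an even $p$ such that the $\ell^p$ ball inscribed in $Q$ has volume greater than $1-\varepsilon$. Let $\nu(y)$ be the volume of the $\ell^p$ ball of radius $|y|_p$, and set
$$\Gamma f(v)=\int_{\{\nu<v\}}(f-\bar f),\qquad [f]=\operatorname{osc}_Qf+\|\Gamma f\|_{C^b[\varepsilon,1-\varepsilon]}.$$
In Case II, set $[f]=\operatorname{osc}_Qf$. The function $\nu$ for that case is defined in the next proof.

### C.1 Profiles

**Lemma 7.** *There are a continuous function $\nu$ on $Q$, with $\nu>1-\varepsilon$ on $\partial Q$, and continuous functions $P_u:Q\to\mathbb R$ that depend continuously on $u$ in the uniform norm, such that uniformly over admissible $u$:*

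- *(a) $|u(P_u)-\nu|\le\varepsilon$ and $\|B\circ P_u\|_{C^b}\lesssim1$;*
- *(b) $e_u(t):=\operatorname{vol}\{P_u<t\}-u(t)$ satisfies $\|e_u\|_{\mathfrak X}\le\varepsilon/2$;*
- *(c) $\Gamma_uf(t):=\int_{\{P_u<t\}}(f-\bar f)$ satisfies $\|\Gamma_uf\|_{\mathfrak X}\lesssim[f]$.*

*Proof in Case I.* Take $P_u=u^{-1}\circ\nu$. On $I$ we have $e_u=0$ and $\Gamma_uf=(\Gamma f)\circ u$. The function $\nu$ is smooth away from $0$, and $u:I\to u(I)\subset[\varepsilon,1-\varepsilon]$ and its inverse are bounded in $C^b$. The chain rule gives (a) and (c).

*Proof in Case II.* **Construction.** Let
$$\mathcal C=\Big\{\sum_{k\ge1}x_k2^{-dk}:x_k\in\{0,1\}\Big\},\qquad\Sigma(t)=\sum_{i=1}^d2^{i-1}t_i ,$$
and let $\mathfrak m$ be the measure on $\mathcal C$ with independent fair digits. On $\mathcal C^d$, the map $\Sigma$ interleaves binary digits. This has two consequences:

- $\Sigma$ maps $\mathfrak m^{\otimes d}$ to the uniform law on $[0,1]$.
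- Any set $\{t\in\mathcal C^d:|\Sigma(t)-a|\le x\}$ is covered by $O(1)$ cubes of side $x$.

Let $\theta\asymp\operatorname{dist}(\cdot,\mathcal C)$ be a regularized distance. It is smooth off $\mathcal C$ and satisfies $|\theta^{(m)}|\lesssim\theta^{1-m}$ (Stein, 1970, Ch. VI). Scale it so that $|\theta'|\le1/8$ and $\theta\le\varepsilon/d$ on $[0,3]$.

The set $\mathcal C$ has $O(2^k)$ gaps of length $\asymp2^{-dk}$. Since $b<d$, the function $\theta^{1/b-1}$ is therefore integrable. Its integral over any interval of length $x$ is $O(x^{1/b})$. To see this, note that such an interval meets $O(1)$ copies of $\mathcal C$ of scale $\asymp x$, and that its remainder lies in $O(1)$ gaps.

Normalize $\theta^{1/b-1}$ to a probability density $\varrho$ on $[0,3]$. For a small $\kappa>0$, set
$$\mu=(1-\kappa)\mathfrak m+\kappa\varrho(t)\,dt .$$
Intervals of length $x$ have $\mu$-measure $O(x^{1/d})$, uniformly in $\kappa$.

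Let $\psi:[0,1]\to[0,3]$ be the quantile function of $\mu$, and put $t_i=\psi(2|y_i|)$. For uniform $y\in Q$, the $t_i$ are independent with law $\mu$. With a fixed smooth probability density $\chi$ supported in $[0,1]$, define
$$\nu=\Sigma(t),\qquad\Theta=\sum_i\theta(t_i),\qquad P_u=\int u^{-1}(\nu+\Theta x)\,\chi(x)\,dx .$$
Then $\nu\ge3$ on $\partial Q$, and $0\le u(P_u)-\nu\le\Theta\le\varepsilon$. Continuity in $u$ is clear. As a function of each $t_i$, the profile $P_u$ increases at rate at least $1/2$.

**Properties (b) and (c).** The event $t\in\mathcal C^d$ contributes exactly $(1-\kappa)^du$ to the distribution function of $P_u$ on $I$.

Cover the complement by the regions in which $\operatorname{dist}(t_i,\mathcal C)$ is the largest of the $d$ distances and lies in $(x,2x]$. Here $i\le d$, and $x\le2$ is dyadic. Let $H$ be an interval with $|H|\le x$, and fix $h\in H$.

A point of such a region with $P_u\in H$ lies within $O(x)$ of some $t'\in\mathcal C^d$ with $|\Sigma(t')-u(h)|\lesssim x$. These points are thus covered by $O(1)$ cubes of side $O(x)$. In each cube, the coordinates other than $t_i$ have total mass $O(x^{(d-1)/d})$. Given those coordinates, $t_i$ lies in a set of length at most $2|H|$, on which its density is $O(\kappa x^{1/b-1})$.

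The region therefore contributes a density $O(\kappa x^{1/b-1/d})$ to the law of $P_u$. Since $b<d$, these contributions sum to $O(\kappa)$. This proves (b) once $\kappa$ is small. Property (c) follows because the law of $P_u$ has bounded density on $I$.

**Smoothness.** We use the following criterion. Let $Z$ be a nonempty closed subset of a cube, and let $F$ be a bounded function such that:

- (i) $|F(y)-F(y_0)|\lesssim|y-y_0|^b$ for all $y_0\in Z$ and all $y$;
- (ii) for $y\notin Z$ and $\rho=\operatorname{dist}(y,Z)$, the function $\rho^{-b}(F(y+\rho\,\cdot)-F(y))$ is bounded in $C^b$ on the part of its domain within distance $1/2$ of the origin.

Then $F$ is bounded in $C^b$, and its derivatives of orders $1,\dots,\lfloor b\rfloor$ vanish on $Z$. Indeed, (ii) gives $|\nabla^mF|\lesssim\rho^{b-m}$ off $Z$ for these orders. Together with (i), this shows inductively that the derivatives exist and vanish on $Z$. The Hölder bound on the top derivative follows from (ii) for pairs of points closer than $\rho/2$, and from the size bound for all other pairs.

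First take $Z_1=\{y\in[-\frac12,\frac12]:\psi(2|y|)\in\mathcal C\}$, which contains $0$. An interval of length $x$ with an endpoint in $\mathcal C$ has $\mu$-measure $\gtrsim x^{1/b}$. This gives (i) for $\psi(2|y|)$ and for $\theta(\psi(2|y|))$. Off $Z_1$, we have $\rho\asymp\theta(\psi)^{1/b}$, and $\psi'$ is a constant multiple of $\theta(\psi)^{1-1/b}$. By induction, the $m$-th derivatives of both functions are $O(\rho^{b-m})$ for all $m\ge1$, which gives (ii).

Consequently $\nu$ and $\Theta$ belong to $C^b(Q)$, their derivatives vanish on $Z=Z_1^d$, and $\Theta\asymp\operatorname{dist}(\cdot,Z)^b$.

Now apply the criterion to $P_u$ and $Z$. Condition (i) holds because $u^{-1}$ is Lipschitz. For (ii), the rescaled functions $\rho^{-b}(\nu(y+\rho\,\cdot)-\nu(y))$ and $\rho^{-b}\Theta(y+\rho\,\cdot)$ are bounded in $C^b$, and the second is bounded below. Up to an additive constant, the rescaled $P_u$ is their composition with
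$$(a,h)\mapsto\int v(a+hx)\chi(x)\,dx$$
for a $2$-Lipschitz function $v$. This map has bounded derivatives of every positive order on $h\gtrsim1$. Thus (ii) holds, and (a) follows. ∎

### C.2 Halftoning

Divide $\mathbb T^d$ into $L^d$ cells with centers $z_j$, and write $f_j(y)=f(z_j+y/L)$ for $y\in Q$. Put $[f]_L=\operatorname{avg}_j[f_j]$. A linear space $E$ of continuous mean-zero functions is **$(L,\delta)$-regular** if $[f]_L\le\delta\|f\|_1$ for all $f\in E$.

**Lemma 8.** *There is $\delta>0$, independent of $L$ and $E$, with the following property. Let $E$ be $(L,\delta)$-regular, and let $\tau:\mathbb T^d\to[5\varepsilon,1-5\varepsilon]$ be orthogonal to $E$. Then there is $\phi:\mathbb T^d\to[0,1]$ such that:*

1. *$\int_{\{\phi>a\}}f=0$ for all $a\in\mathbb R$ and $f\in E$;*
2. *$\|\phi\|_{C^\beta}\lesssim L^\beta$;*
3. *$\phi_j=1$ where $\nu\le\bar\tau_j-3\varepsilon$, and $\phi_j=0$ where $\nu\ge\bar\tau_j+3\varepsilon$;*
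4. *the volumes of $\{\phi_j=1\}$ and $\{\phi_j>0\}$ are within $3\varepsilon$ of $\bar\tau_j$.*

*Proof.* Let $\mathcal K$ be the set of families $w=(w_j)$ with $\|w_j\|_{\mathfrak X}\le\varepsilon$. It is convex and compact in the uniform norm. For $w\in\mathcal K$, put $u_j(t)=\bar\tau_j+t+w_j(t)$ and $\phi_j=B\circ P_{u_j}$. Lemma 7 gives properties 3 and 4. In particular, each $\phi_j$ vanishes on a fixed neighborhood of $\partial Q$, so Lemma 7(a) also gives property 2.

For $0\le a<1$, the set $\{\phi>a\}$ equals $\{P_{u_j}<t\}$ in each cell, for one common $t\in I$. Since $\operatorname{avg}_j\bar f_j=0$, property 1 follows once we have, for all $f\in E$,
$$\operatorname{avg}_j(w_j+e_{u_j})\bar f_j+Y_w(f)=0\ \text{ on }I,\qquad Y_w(f):=\operatorname{avg}_j\big(\bar\tau_j\bar f_j+\Gamma_{u_j}f_j\big).\tag{7}$$

Because $\int\tau f=0$, we have $|\operatorname{avg}_j\bar\tau_j\bar f_j|\le[f]_L$. Also $\|f\|_1\le\operatorname{avg}_j|\bar f_j|+[f]_L$. For $\delta\le1/2$, Lemma 7(c) therefore gives
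$$\|Y_w(f)\|_{\mathfrak X}\lesssim\delta\,\operatorname{avg}_j|\bar f_j|.$$
So $(\bar f_j)_j\mapsto Y_w(f)$ is a well-defined linear map of norm $O(\delta)$, from a subspace of normalized $\ell^1$ into $\mathfrak X$.

In both cases $\mathfrak X$ is isomorphic to $\ell^\infty$ (Ciesielski, 1960; Pełczyński, 1958). Applying the Hahn–Banach theorem coordinatewise extends the map to the whole space with norm $O(\delta)$. Thus there are $h_j\in\mathfrak X$ with
$$\|h_j\|_{\mathfrak X}\lesssim\delta,\qquad Y_w(f)=\operatorname{avg}_jh_j\bar f_j\quad(f\in E).$$
Fix $\delta$ so that $\|h_j\|_{\mathfrak X}\le\varepsilon/2$. Then the convex set
$$\Phi(w)=\{w'\in\mathcal K:\ \operatorname{avg}_j(w'_j+e_{u_j})\bar f_j+Y_w(f)=0\text{ for all }f\in E\}$$
contains $(-e_{u_j}-h_j)_j$.

For $t$ in the interior of $I$, the set $\{P_u=t\}$ is null by Lemma 7(b). Hence $e_u(t)$ and $\Gamma_uf(t)$ are continuous in $u$, and $\Phi$ has closed graph. The Kakutani–Fan–Glicksberg theorem gives a point $w\in\Phi(w)$, which is (7). ∎

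### C.3 Random domains are regular at scale $N^{-1/d}$

**Lemma 9.** *For each $\delta>0$ there is $C$ such that, if $L^d\ge CN$, the span of $p_1-q,\dots,p_N-q$ is $(L,\delta)$-regular with probability at least $1-e^{-2L^d/C}$.*

*Proof.* In Case I, polar coordinates show that $\Gamma$ maps $H^m(Q)$ boundedly to $H^{m+1}[\varepsilon,1-\varepsilon]$ for integers $m\ge0$. By interpolation, the same holds for $m=r$. For some $\zeta>0$ we have $H^r(Q)\subset C^\zeta(Q)$ and, in Case I, $H^{r+1}\subset C^{b+\zeta}$ on the interval. With the Poincaré and Sobolev inequalities, this gives in both cases
$$[h]\lesssim\|h-\bar h\|_{H^r(Q)}\lesssim\sum_{1\le m\le r+d+1}\|\nabla^mh\|_{L^1(Q)}.\tag{8}$$

The spare exponent $\zeta$ and Kolmogorov's continuity criterion give a Gaussian counterpart. If a centered Gaussian field $F$ on $Q$ has its Cameron–Martin unit ball inside the $H^r$ ball of radius $\sigma$, then
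$$\mathbb E[F]\lesssim\sigma.\tag{9}$$
Finally, rescaling for integer orders and interpolating gives
$$\operatorname{avg}_j\|f_j\|^2_{H^r(Q)}\lesssim\sum_k(1+|k|/L)^{2r}|\hat f(k)|^2.\tag{10}$$

Work under $\gamma^N$, and write $f=\sum_i\xi_iW_i$ with $|\xi|=1$. Put $\Lambda=L/A$ and $\lambda=\Lambda/A'$, for large constants $A$ and $A'$. Taking $C$ large ensures $\lambda\ge1$. We apply Lemma 5 twice, with $t$ a small fixed multiple of $\lambda^{d/2}$.

**Control of $\|f\|_1$.** The field $(1-T_\lambda)W$ has pointwise variance $\asymp\lambda^{-2\alpha}$. For the $L^1$ norm it has $M\asymp\lambda^{-\alpha}$ and $\sigma\lesssim\lambda^{-r}$. Hence, for all unit $\xi$,
$$\|f\|_1\gtrsim\|(1-T_\lambda)f\|_1\gtrsim\lambda^{-\alpha}.$$

**Control of the high frequencies.** On the Cameron–Martin unit ball of $(1-T_\Lambda)W$, the right side of (10) is $O(\Lambda^{-2r})$. For the seminorm $[\cdot]_L$ this gives $\sigma\lesssim\Lambda^{-r}$. It also bounds the $H^r$ norm on any single cell by $O(L^{d/2}\Lambda^{-r})$, so (9) gives $M\lesssim L^{d/2}\Lambda^{-r}$. Thus
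$$[(1-T_\Lambda)f]_L\lesssim L^{d/2}\Lambda^{-r}\lesssim A^{d/2}(A')^{-\alpha}\|f\|_1.$$

**Control of the low frequencies.** By (8) and Bernstein's inequality, $[T_\Lambda f]_L\lesssim A^{-1}\|f\|_1$.

Choosing first $A$ and then $A'$ gives regularity. The failure probability under $\gamma^N$ is at most $4\cdot9^Ne^{-L^d/C_1}$ for a constant $C_1$. By (1), the lemma follows for large $C$. ∎

**End of proof.** Take $\varepsilon=1/20$ and $\tau\equiv1/2$, and let $L\asymp N^{1/d}$ be large enough for Lemma 9 and for (5). With probability at least $1-e^{-2N}$, Lemma 8 gives a law-invariant $\phi$.

This function vanishes near all cell boundaries, hence on a fixed fraction of every style fiber. It equals $1$ on at least a third of the torus. Therefore $\|\Pi\phi\|_2\gtrsim1$. A small constant multiple of $L^{-\beta}\phi$ is law-invariant and satisfies (5), which proves both lower bounds. Together with Lemma 6, the total failure probability is at most $2e^{-2N}\le e^{-N}$. ∎

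## Appendix D. Proof of the Third Row of Theorem 2

Let $\beta>\max\{d,r+1/2\}$. By absolute continuity we may work under $\gamma^2$, where $(p_1-p_2)/\sqrt2$ has the law of $W$. We must show that, almost surely, no $\phi\in\mathcal F_\beta$ with $\Pi\phi\ne0$ satisfies $\langle W,u(\phi)\rangle=0$ for all smooth $u$.

**Reduction.** Given a compact interval $J$, a number $\rho>0$ and a style coordinate $s_i$, call a function $\psi$ *good* if:

- $|\nabla\psi|\ge\rho$ on $\psi^{-1}(J)$;
- every value in $J$ is taken at a point where $|\partial_{s_i}\psi|\ge\rho$.

If $\Pi\phi\neq0$, then $\partial_{s_i}\phi$ is nonzero along some segment in a style direction $s_i$. Since $\phi\in C^d$, Sard's theorem shows that its critical values form a compact null set. We can therefore choose $J$ in the interior of the image of the segment, and then $\rho$, so that a whole $C^1$ neighborhood of $\phi$ is good. Both $\rho$ and the endpoints of $J$ can be taken rational. It thus suffices to treat one fixed triple $(J,\rho,i)$.

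Choose positive $\vartheta,\eta$ and an integer $m$, in this order, so that
$$(1+\vartheta)d<\beta,\qquad \eta r<\vartheta,\qquad(1-\eta)\beta>r+\tfrac12,\qquad\eta m>r+\tfrac{d+1}2 .$$
For a large integer $\Lambda$, put $\lambda=\Lambda^{1-\eta}$ and $\sigma=\Lambda^{-r-1/2}$. Let $\Psi$ be the set of good functions in $T_\lambda\mathcal F_\beta$. Its members satisfy $\|\psi\|_{C^\beta}\lesssim1$ and $\|\nabla^l\psi\|_\infty\lesssim\lambda^{l-1}$ for $l\ge1$. By the Kolmogorov–Tikhomirov bound, the metric entropy of $\Psi$ at scale $x$ in the uniform norm is $O(x^{-d/\beta})$.

Good functions of bounded $C^\beta$ norm satisfy
$$\operatorname{vol}\{\psi\in H\}\lesssim|H|\qquad\text{for intervals }H\subset J.\tag{11}$$
Indeed, their gradients are equicontinuous. On each small cube that meets $\psi^{-1}(J)$, some partial derivative therefore stays away from zero.

**Test functions.** Fix a nonzero $U\in C_c^\infty(0,1)$. Put $u_j(t)=U^{(m)}(\Lambda t-j)$ for the $n\asymp\Lambda$ integers $j$ with $[j/\Lambda,(j+1)/\Lambda]\subset J$. Write
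$$u_\xi=\sum_j\xi_ju_j,\qquad A(\psi)=(\langle W,u_j(\psi)\rangle)_j\in\mathbb R^n .$$
The $u_j$ have disjoint supports. So (11) gives, for $\psi,\psi'\in\Psi$,
$$\|u_\xi(\psi)\|_2\lesssim\Lambda^{-1/2}|\xi|,\qquad\|u_\xi(\psi)-u_\xi(\psi')\|_2\lesssim\Lambda^{1/2}\|\psi-\psi'\|_\infty|\xi|.\tag{12}$$

**Step 1: invariance makes $A$ small.** Suppose that $\phi$ is law-invariant and has a good $C^1$ neighborhood. For large $\Lambda$, the function $\psi=T_\lambda\phi$ lies in $\Psi$. The difference $u_j(\psi)-u_j(\phi)$ is $O(\Lambda\lambda^{-\beta})$, and by (11) its support has volume $O(1/\Lambda)$. Hence
$$|A(T_\lambda\phi)|\lesssim\sqrt n\,\lambda^{-\beta}\|W\|_\infty=o(\sigma\sqrt n).\tag{13}$$

**Step 2: a fixed $A(\psi)$ is rarely small.** Fix $\psi\in\Psi$. Choose points $z_j$ with $\psi(z_j)=j/\Lambda$ and $|\partial_{s_i}\psi(z_j)|\ge\rho$. Let $\chi_j$ be a signed translate of a fixed small bump, with $|\chi_j|=1$ near $z_j$ and $\chi_j\partial_{s_i}\psi\ge0$ everywhere. Set
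$$h=\Lambda^{-1}\partial_{s_i}\sum_j\xi_j\,\chi_j\,U^{(m-1)}(\Lambda\psi-j).$$
Then $\Pi h=h$. Each derivative costs at most a factor $O(\Lambda)$, so (11) and interpolation give $\|h\|_{H^r}\lesssim\Lambda^{r-1/2}|\xi|$. Moreover,
$$\langle u_\xi(\psi),h\rangle=\sum_j\xi_j^2\Big(\int\chi_j\,\partial_{s_i}\psi\;u_j(\psi)^2+O(\Lambda^{-2})\Big)\gtrsim\Lambda^{-1}|\xi|^2 .$$
For the last inequality, integrate along the lines in direction $s_i$ through a fixed small neighborhood of $z_j$. On each line, $\psi$ crosses the whole support of $u_j$ while $|\chi_j|=1$.

By duality, $\|\Pi u_\xi(\psi)\|_{-r}\gtrsim\sigma|\xi|$. The Gaussian vector $A(\psi)$ therefore has covariance $\gtrsim\sigma^2\,\mathrm{Id}$, and its density is at most $(C/\sigma)^n$. For a small constant $\kappa>0$,
$$\Pr\big(|A(\psi)|\le\kappa\sigma\sqrt n\big)\le e^{-n}.$$
The set $\Psi$ contains a $\Lambda^{-1-\vartheta}$-net of log-cardinality $O(\Lambda^{(1+\vartheta)d/\beta})=o(n)$. With probability tending to one, $|A|>\kappa\sigma\sqrt n$ on the whole net.

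**Step 3: control of the low frequencies.** Split $W=W_{\rm lo}+W_{\rm hi}$ at frequency $\lambda$, and split $A$ accordingly. The operator $\mathcal D=|\nabla\psi|^{-2}\,\nabla\psi\cdot\nabla$ satisfies
$$u_j(\psi)=\Lambda^{-m}\mathcal D^m\,U(\Lambda\psi-j).$$
On $\psi^{-1}(J)$, the $l$-th derivatives of its coefficients are $O(\lambda^l)$. Also $\|\nabla^lW_{\rm lo}\|_\infty\lesssim\lambda^{l+d/2}\|W\|_2$. Integrating by parts $m$ times gives, uniformly on $\Psi$,
$$|A_{\rm lo}(\psi)|\lesssim\sqrt n\,(\lambda/\Lambda)^m\lambda^{d/2}\|W\|_2=o(\sigma\sqrt n).$$

**Step 4: control of the high frequencies.** Consider the Gaussian process
$$(\sigma\Lambda^{\eta r})^{-1}\langle W_{\rm hi},\,u_\xi(\psi)-u_\xi(\psi')\rangle,$$
indexed by $|\xi|\le1$ and by pairs in $\Psi$ with $\|\psi-\psi'\|_\infty\le\Lambda^{-1-\vartheta}$.

The standard deviation of $\langle W_{\rm hi},f\rangle$ is $O(\lambda^{-r}\|f\|_2)$. By (12), the process therefore has diameter $O(\Lambda^{-\vartheta})$ in its canonical metric. In that metric it is $O(\Lambda)$-Lipschitz in $\psi$ and $\psi'$, and $O(1)$-Lipschitz in $\xi$. Dudley's entropy bound gives
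$$\begin{aligned}
\mathbb E\sup|A_{\rm hi}(\psi)-A_{\rm hi}(\psi')|&\lesssim\sigma\Lambda^{\eta r}\int_0^{C\Lambda^{-\vartheta}}\sqrt{(\Lambda/x)^{d/\beta}+n\log(C/x)}\,dx\\
&\lesssim\sigma\sqrt n\,\Lambda^{\eta r-\vartheta}\sqrt{\log\Lambda}=o(\sigma\sqrt n).
\end{aligned}$$

**End of proof.** By Steps 2–4 and Markov's inequality, the event
$$\inf_{\psi\in\Psi}|A(\psi)|\ge\tfrac12\kappa\sigma\sqrt n$$
has probability tending to one as $\Lambda\to\infty$. Almost surely it therefore occurs for infinitely many $\Lambda$. This contradicts (13) for all candidates $\phi$ at once. ∎

## Appendix E. Proof of Theorem 3

Let $\beta>\beta_*$. By Theorem 2, each $\phi_n$ is a function of $c$. For uniform $z$, the style $s$ is then independent of $(c,\phi_n)$. Independence passes to the limit, so the kernel of $O$ depends on $c$ alone.

Let $\beta<\beta_*$, and put $E=\operatorname{span}\{p_i-p_1\}$. By Lemma 9 and the Borel–Cantelli lemma, almost surely $E$ is $(L,\delta)$-regular for all large $L$. This holds simultaneously for all $N$ and all rational $\varepsilon$, with $\delta$ as in Lemma 8.

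Mix the given kernel with the uniform kernel, with weight $6\varepsilon(J+1)$ on the latter. All output probabilities are then at least $6\varepsilon$. The functions $\tau^{(k)}(z)=\Pr(O\ge k\mid z)$, for $1\le k\le J$, are orthogonal to $E$. Apply Lemma 8 to each of them to obtain $\phi^{(k)}$.

Consecutive $\tau^{(k)}$ differ by at least $6\varepsilon$, so property 3 gives $\{\phi^{(k+1)}>0\}\subset\{\phi^{(k)}=1\}$. Every superlevel set of $\phi=\sum_k\phi^{(k)}$ is therefore a superlevel set of one summand. Hence $\phi$ is law-invariant.

By property 4, the fraction of each cell on which $\phi=k$ is within $6\varepsilon$ of the cell average of $\Pr(O=k\mid z)$. Letting $L\to\infty$ and $\varepsilon\to0$ gives convergence in law. ∎

## Appendix F. Proof of Theorem 4

If $\beta>\beta_*$, the feasible encoders are exactly the $C^\beta$ functions of $c$. Their error depends only on the law of $(c,Y)$, and smooth functions of $c$ approach the Bayes error. This proves part 1. Now let $\beta<\beta_*$.

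**The infimum.** Put $E=\operatorname{span}\{p_{i,y}-p_{1,y}\}$. A randomized classifier $\tau:\mathbb T^d\to[0,1]$ has invariant class-conditional means exactly when $\tau\perp E$. Its training error is then
$$\tfrac12-\tfrac12\int\tau\,(p_{1,1}-p_{1,0}).$$
For feasible $\phi$, the indicator $\mathbf 1\{\phi>1/2\}$ is such a classifier.

Conversely, Lemma 9 applies to the $2N$ functions $p_{i,y}-q_y$, because its proof uses the distribution of the domains only through (1). The construction in Appendix E then approximates every such $\tau$ by feasible encoders. The errors converge because the densities are continuous.

**Strict inequality.** The content classifier $\tau_0=\mathbf 1\{\bar q_1>\bar q_0\}$ is orthogonal to $E$ and has error $R^*$. Suppose that it were optimal.

The feasible point $\tau\equiv1/2$ is interior to the constraint $0\le\tau\le1$ in $L^\infty$, so Lagrange multipliers exist. Thus, for some $f\in E$, the function $\tau_0$ maximizes $\int\tau h$ over all $0\le\tau\le1$, where $h=p_{1,1}-p_{1,0}+f$. It follows that $h\ge0$ wherever $\bar q_1>\bar q_0$.

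Fix a boundary point $c_0$ of $\{\bar q_1>\bar q_0\}$. By continuity, $h(c_0,\cdot)\ge0$. Its integral is $\bar q_1(c_0)-\bar q_0(c_0)=0$, so $h(c_0,\cdot)\equiv0$. This is a nontrivial linear relation among the $2N$ functions $p_{i,y}(c_0,\cdot)$. Under the Gaussian reference law these functions are independent and have infinite-dimensional support. Such a relation therefore has probability zero.

**Worst-case error.** Let $\Delta$ be the set of $c$ for which $\mathbf 1\{\phi(c,\cdot)>1/2\}$ takes both values. Let $e$ be the probability that $c\notin\Delta$ and the classifier errs. It is the same in every domain, and $e\le R(\phi)$.

On $\Delta$, the style can be chosen as a function of $(c,Y)$ so that the classifier always errs. Hence $\overline R(\phi)=e+\Pr(\Delta)$. Replacing the classifier by a fair coin on $\Delta$ gives a rule based on content alone, so $R^*\le e+\Pr(\Delta)/2$. Therefore
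$$\overline R(\phi)\ge2R^*-e\ge2R^*-R(\phi).\qquad∎$$
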